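# ROBUST POLICY GRADIENT STALLS UNDER POLYNOMIALLY FINE DUAL GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study policy gradient for finite-horizon Wasserstein robust Markov decision processes when the dual multiplier is chosen from a grid of mesh $h$. The grid changes the robust value by $O(h)$, and we ask what happens to training as $h\to0$. The answer is governed by a transport-based dual expression that was previously known only as a lower bound on the directional derivative. In every parameter dimension, local maximizers of the grid objective accumulate wherever this bound is negative in all directions, and only where it is nonpositive in all directions. This region can surround a minimizer of the robust objective and contain on the order of $h^{-d}$ local maximizers. Our main result is that steps much longer than the mesh do not remove the obstruction. For finite rational models, almost every one-parameter softmax family and every noninteger $\gamma>0$, gradient ascent with step $\eta$ and mesh $h\sim\eta^\gamma$ meets permanent barriers throughout the region, under mild nondegeneracy conditions. Hence no accuracy requirement $h\le\eta^\gamma$ makes the method consistent, whereas any vanishing error is enough for a primal solver.

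## 1 INTRODUCTION

Wasserstein robust dynamic programming is practical because each inner problem reduces to a search over one multiplier. A simple implementation maximizes over a grid of multipliers, moves each successor state to a minimizer of the penalized value, and propagates the policy gradient along that transport. The resulting values converge as the grid is refined. This paper asks whether the resulting training does.

Two strands of literature bear on the question. In robust MDPs (Iyengar, 2005), Wang et al. (2023) analyze policy gradient with a feasible, approximately worst-case kernel, and Kitamura et al. (2026) clarify when stationarity then implies optimality. A dual solver (Blanchet and Murthy, 2019) does not supply such a kernel. Wu et al. (2020) observe that a transport recovered from the dual can violate the budget.

The second strand concerns energies with small, rapid oscillations. Their gradient flows can be pinned (Abeyaratne et al., 1996; Menon, 2002). In discrete time, the known transition occurs when the step is comparable to the scale of the oscillation. With much longer steps, implicit schemes follow the limiting energy (Ansini et al., 2019), and explicit schemes on smooth oscillations behave like stochastic gradient methods (Kong and Tao, 2020). These results suggest that a mesh much smaller than the step should be harmless.

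The closest work is Anonymous (2027), which derives the exact one-sided policy derivatives and makes two further observations. First, the natural dual expression for the derivative is only a lower bound (its Theorem 3.5 and Remark B.1). Second, the relative error of the grid gradient stays near $0.25$ for 50, 100 and 200 grid points (its Table 6), an effect it traces to transport ties. We show that this lower bound determines where grid-based training stops.

Table 1: Comparison with related work. Here $h$ is the mesh or oscillation scale and $\eta$ is the step.

| Work | Setting | Conclusion |
|---|---|---|
| Wang et al. (2023) | inexact feasible kernel | approximate stationarity |
| Anonymous (2027) | dual grid | pointwise gradient error observed |
| Menon (2002) | oscillating energy, gradient flow | pinning |
| Ansini et al. (2019) | implicit steps | transition at $h\asymp\eta$ |
| Kong and Tao (2020) | explicit steps, smooth oscillation | stochastic behavior for $h\ll\eta$ |
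| This paper | explicit steps, dual grid | barriers for $h\sim\eta^\gamma$, every noninteger $\gamma>0$ |

**Our contributions.**

- **Limiting landscape.** We locate the limits of local maximizers of the grid objective and bound their number from below, for arbitrary smooth policies (Theorem 3.1). Under a spanning condition, they fill a neighborhood of each regular critical point of the robust objective (Proposition 3.2).
- **Barriers at arbitrarily high polynomial accuracy.** For scalar softmax families, we construct barriers that no run ever crosses, whatever the tie-breaking (Theorem 3.5). Training stops where the dual bound changes sign (Corollary 3.6).
- **A minimal example.** With two states, two actions and two stages, the robust objective is strictly increasing while the total progress of training tends to zero (Section 4).

## 2 Problem formulation

The state space $\mathcal X$ and action space $A$ are finite, the horizon is $T$, and the initial law is $\mu_0$. A *row* is a triple $i=(t,x,a)$ with $0\le t<T$, and $M$ is the number of rows. Row $i$ has reference law $\mathbb P^0_i$ and reward $f(i,y)$, where $y$ is the next state. The terminal reward is $g$, the transport cost is $c(x',y)=\|x'-y\|^q$, and the radius is $\varepsilon>0$. Policies $\pi^\theta$ are strictly positive and $C^2$ in $\theta\in\mathbb R^d$.

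The dual objective of row $i$ is

$$F_i(\lambda;V):=\sum_{x'}\mathbb P_i^0(x')\min_{y}\{f(i,y)+V(y)+\lambda c(x',y)\}-\varepsilon^q\lambda .\tag{1}$$

By Wasserstein duality, the robust objective is $J(\theta)=\sum_x\mu_0(x)V_0(x)$, where

$$V_T=g,\qquad G_i=\max_{\lambda\ge0}F_i(\lambda;V_{t+1}),\qquad V_t(x)=\sum_a\pi^\theta_t(x,a)G_{t,x,a}.\tag{2}$$

For a map $s:\mathcal X\to\mathcal X$, let $e_i(s):=\sum_{x'}\mathbb P_i^0(x')c(x',s(x'))-\varepsilon^q$ be its excess cost. We make the following assumption throughout. It excludes finitely many radii.

**Assumption 2.1. (Radius).** $e_i(s)\ne0$ for every row $i$ and every map $s$.

Each slope of the concave, piecewise affine function $F_i(\cdot\,;V)$ is one of the numbers $e_i(s)$. The maximizer $\lambda_i^\star(\theta)$ in (2) is therefore unique. Let $Y_i(x')$ be the set of minimizers in (1) at $(\lambda_i^\star,V_{t+1})$.

A *selection* $\sigma=(\sigma_i)_i$ assigns a map $\mathcal X\to\mathcal X$ to each row. We write $\Sigma(\theta)$ for the selections with $\sigma_i(x')\in Y_i(x')$ for all $i,x'$. Let $d_t^\sigma$ be the law of $X_t$ under $\pi^\theta$ when row $i$ draws $x'\sim\mathbb P_i^0$ and moves to $\sigma_i(x')$. Set

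$$\Gamma_\sigma(\theta):=\sum_{t,x,a}d_t^\sigma(x)\,\nabla_\theta\pi_t^\theta(x,a)\,G_{t,x,a}.\tag{3}$$

The **grid recursion** is (2) with $\lambda$ restricted to $h\mathbb N_0$. It produces $G^h$, $V^h$, the objective $J_h$, maximizers $\hat\lambda_i$, and a selection $\hat\sigma$ of minimizers in (1) at $(\hat\lambda_i,V^h_{t+1})$. All ties are broken arbitrarily. The **grid gradient** $\widehat\Gamma$ is (3) with $\hat\sigma$ and $G^h$. This is the "grid dual/argmin" implementation of Anonymous (2027) with exact critics. For small $h$, truncating the grid strictly above the optimal multipliers changes nothing.

**Definition 2.2. (Dual bound and trap sets).** For $r\in\mathbb R^d$, let $U_T=0$ and

$$U_t(x)=\sum_a\Big[\langle\nabla_\theta\pi_t^\theta(x,a),r\rangle G_{t,x,a}+\pi_t^\theta(x,a)\sum_{x'}\mathbb P^0_{t,x,a}(x')\min_{y\in Y_{t,x,a}(x')}U_{t+1}(y)\Big].\tag{4}$$

The *dual bound* is $\underline D(\theta)[r]:=\sum_x\mu_0(x)U_0(x)$. The *trap sets* are

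$$\mathcal S:=\{\theta:\underline D(\theta)[r]\le0\ \ \forall r\},\qquad \mathcal S^\circ:=\{\theta:\underline D(\theta)[r]<0\ \ \forall r\ne0\}.$$

Recursion (4) iterates inequality (9) of Anonymous (2027), so $\underline D(\theta)[r]\le D_\theta^+J(\theta)[r]$.

**Lemma 2.3. (Grid approximation).** *There are constants $C_0,\kappa_0>0$, depending only on the model, such that the following hold.*

*(i) $\underline D(\theta)[r]=\min_{\sigma\in\Sigma(\theta)}\langle\Gamma_\sigma(\theta),r\rangle$, and $\lambda^\star$ is locally Lipschitz.*

*(ii) $0\le G_i-G_i^h\le C_0h$ and $\|\hat\lambda-\lambda^\star\|_\infty\le C_0h$. If $\lambda^\circ\in(h\mathbb N_0)^M$ and $\|\lambda^\circ-\lambda^\star\|_\infty\le\kappa_0h$, then $\hat\lambda=\lambda^\circ$.*

*(iii) Suppose that $h_n\to0$, $\theta_n\to\theta$, and the grid recursion at $(\theta_n,h_n)$ returns the same selection $\sigma$ for all $n$. Then $\sigma\in\Sigma(\theta)$ and $\widehat\Gamma_n\to\Gamma_\sigma(\theta)$.*

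The proof is in Appendix B.1.

## 3 Grid-based policy gradient

### 3.1 The limiting landscape

Although $J_h\to J$ uniformly, the local maximizers of $J_h$ converge to a set described by $\underline D$.

**Theorem 3.1. (Spurious maximizers).**

*(i) If $h_n\to0$ and local maximizers $\theta_n$ of $J_{h_n}$ converge to $\bar\theta$, then $\bar\theta\in\mathcal S$.*

*(ii) For each $\bar\theta\in\mathcal S^\circ$ there are $K,C$ such that, for every small $h$, one of $J_h,J_{h/2},\dots,J_{h/K}$ has a local maximizer within $Ch$ of $\bar\theta$.*

*(iii) Let $\mathcal U$ be open and suppose that $\mathcal U\cap\mathcal S^\circ$ has positive volume. There are $K,c_1>0$ such that, for every small $h$, one of $J_h,\dots,J_{h/K}$ has at least $c_1h^{-d}$ local maximizers in $\mathcal U$. They lie in disjoint balls, and each is strictly higher than the boundary of its ball.*

The proof is in Appendix B.2. The next result shows that $\mathcal S^\circ$ has interior under natural conditions. Call $\bar\theta$ *regular* if $\Sigma(\cdot)$ is constant near $\bar\theta$. Then $J$ and $\lambda^\star$ are $C^2$ near $\bar\theta$ (Lemma B.1). Call row $(t,x,a)$ *reached* if $d_t^\sigma(x)>0$ for some $\sigma\in\Sigma(\bar\theta)$.

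**Proposition 3.2.** *Let $\bar\theta$ be regular with $\nabla J(\bar\theta)=0$. If the vectors $\nabla\lambda_i^\star(\bar\theta)$ of the reached rows span $\mathbb R^d$, then $\mathcal S^\circ$ contains a neighborhood of $\bar\theta$.*

The proof is in Appendix B.3. It applies equally to maximizers, saddles and minimizers of $J$.

The obstruction comes from parameter sharing. For tabular softmax policies, the direction $r=(G_i)_i$ gives

$$\langle\Gamma_\sigma,r\rangle=\sum_{t,x}d_t^\sigma(x)\operatorname{Var}_{a\sim\pi_t(x,\cdot)}(G_{t,x,a}),\tag{5}$$

which is positive unless $\Gamma_\sigma=0$. This is consistent with the good tabular performance of the grid reported in Anonymous (2027).

### 3.2 Barriers for long steps

The maximizers above are features of width $O(h)$, so a step $\eta\gg h$ jumps over them. We now show that training stops nevertheless.

Let $\pi(z)$ be the tabular softmax policy with logits $z\in\mathbb R^M$. Given offsets $\xi\in\mathbb R^M$ and features $\phi\in\mathbb R^M$, consider the scalar family $\pi^\theta=\pi(\xi+\theta\phi)$ and the iteration

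$$\theta_{k+1}=\Pi_{[-B,B]}\big(\theta_k+\eta\,\widehat\Gamma(\theta_k)\big).\tag{6}$$

**Assumption 3.3. (Rational data).** The values of $f,g,c,\mathbb P^0,\mu_0$ and $\varepsilon^q$ are rational.

**Definition 3.4. (Generic points).** Let $\mathcal R$ be the ring of functions of $(z,\phi)$ that are polynomials with rational coefficients in the entries of $\pi(z)$ and $\phi$. A pair $(z,\phi)$ is *generic* if no nonzero function in $\mathcal R$ vanishes there. A parameter $\theta$ is *generic* if $(\xi+\theta\phi,\phi)$ is generic.

The ring $\mathcal R$ is a countable set of analytic functions. Hence almost every $(\xi,\phi)$ is generic, and for such a pair all but countably many $\theta$ are generic.

**Theorem 3.5. (Permanent barriers).** *Under Assumption 3.3, there is an integer $n_\star\ge1$, depending only on the model, with the following property. Let $\bar\theta\in(-B,B)$ be generic, with*

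$$\underline D(\bar\theta)[1]<0,\qquad \Gamma_\sigma(\bar\theta)\ne0\quad\text{for all }\sigma\in\Sigma(\bar\theta).\tag{7}$$

*For every integer $m\ge0$ there are $c_m,C_m>0$ such that, whenever*

$$1/h\in n_\star\mathbb N,\qquad \eta^{m+1}/c_m\le h\le c_m\eta^m,\tag{8}$$

*every run of (6) with $\theta_0\le\bar\theta$ satisfies*

$$\sup_{k\ge0}\theta_k\le\bar\theta+C_m\,h/\eta^m .$$

*The mirror statement holds with $\underline D(\bar\theta)[-1]<0$ in (7). Both statements also hold when $\widehat\Gamma$ is replaced by its sign in (6).*

The proof is in Appendix C. The second condition in (7) is mild. At a generic point it can fail only if $\Gamma_\sigma$ vanishes for all features. By (5), this is impossible when some state in the support of $\mu_0$ has two initial actions of different robust value. The sign version corresponds to the fixed-length actor step in Algorithm 2 of Anonymous (2027).

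**Corollary 3.6. (Where training stops).** *Let Assumption 3.3 hold, let $(\xi,\phi)$ be generic, and suppose that the second condition in (7) holds at all generic parameters. Fix a noninteger $\gamma>0$ and let $\eta\to0$, with $1/h\in n_\star\mathbb N$ and $h/\eta^\gamma\to1$.*

*(i) If $\theta_0\in\mathcal S^\circ\cap(-B,B)$ is generic, then $\sup_k|\theta_k-\theta_0|=O(\eta^{\gamma-\lfloor\gamma\rfloor})$.*

*(ii) Let $-B\le\theta_0<\bar\theta<B$. If $\underline D(\cdot)[1]$ is positive on $[\theta_0,\bar\theta)$ and negative on some interval $(\bar\theta,\bar\theta+\delta)$, then $\limsup_{k\to\infty}|\theta_k-\bar\theta|\to0$.*

A primal solver behaves differently. Suppose that a feasible kernel $P$ has return $J_P(\theta)\le J(\theta)+\delta$ at a regular point. The function $J_P-J$ is nonnegative and $C^2$ nearby, so $\|\nabla J_P(\theta)-\nabla J(\theta)\|=O(\sqrt\delta)$. No relation between $\delta$ and $\eta$ is needed.

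**Why long steps do not average out the grid.** The returned selection is governed by the phase $\lambda^\star(\theta)/h$ modulo one. Suppose first that $\eta^2\ll h\ll\eta$. A step advances the phase by many periods, but the fractional part of that advance varies slowly with $\theta$. At some places all the fractional advances are tiny. There the phase moves as it would under a short-step algorithm with *different features*, and it is pinned. The pinning constrains the frequencies of the selections, and for suitable features those frequencies give the real iterate a backward drift. For larger $m$, the slowly varying quantities are $m$-th differences of the phase, and a barrier at one order produces a barrier at the next.

## 4 A TWO-STATE EXAMPLE

Take $\mathcal X=A=\{0,1\}$, $T=2$, $q=1$, $g=0$, $\mu_0=\delta_1$, and $\mathbb P_i^0=\delta_1$ in every row. Let $\varepsilon\in(0,1/2)$ be rational. There is no reward at time $0$. At time $1$ the reward is $1+a$ in state $1$ and $1-a$ in state $0$. Write $p_x(\theta)=\pi^\theta_1(x,1)$, and choose features for which both $p_x$ are strictly increasing.

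The multipliers are $0$ at time $1$ and $p_0+p_1$ at time $0$, and one may take $n_\star=1$. If $\chi$ is the fractional part of $(p_0+p_1)/h$, then

$$J=1+(1-\varepsilon)p_1-\varepsilon p_0,\qquad J_h=J-h\min\{(1-\varepsilon)\chi,\ \varepsilon(1-\chi)\}.$$

The grid gradient is $-p_0'$ for $0<\chi<\varepsilon$ and $p_1'$ for $\varepsilon<\chi<1$. Moreover, $\underline D[1]=-p_0'$ and $\underline D[-1]=-p_1'$, so $\mathcal S^\circ=\mathbb R$. Every selection reaches a state where the action matters, so (7) holds at every generic parameter.

Choose generic $(\xi,\phi)$ for which both $p_x$ are sufficiently close to $1/(1+e^{-\theta})$. Then $J$ is strictly increasing on $[-B,B]$, and for large $B$ the gain $J(B)-J(0)$ is close to $1/2-\varepsilon$. Yet Corollary 3.6 gives, for $\theta_0=0$ and every noninteger $\gamma>0$,

$$\sup_{k\ge0}J(\theta_k)-J(0)\longrightarrow0 .$$

This holds for arbitrarily small fixed $\varepsilon$, although the grid gradient has the correct sign on a fraction $1-\varepsilon$ of each period.

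Some gap between the ranges (8) is necessary. Suppose that $p_1'>p_0'$ near $\bar\theta$, break ties in the same way in all rows, and fix $\eta/h$ so that $(\eta/h)(p_0'+p_1')p_0'=1/2$ at $\bar\theta$. Near $\bar\theta$, a backward step moves $\chi$ by about $1/2$ and hence out of $[0,\varepsilon]$. Each backward step is followed by a longer forward step, so the iterates cross a fixed neighborhood of $\bar\theta$.

## 5 Conclusion and Future Work

The dual lower bound on the robust policy derivative has an exact algorithmic meaning. It locates the limiting maximizers of the grid objective and, for scalar softmax families, the point where training stops. No polynomial upper bound on the mesh in terms of the step guarantees consistency. Recovering a feasible coupling, as in the exact variant of Anonymous (2027), avoids the problem.

The results have limits. The barrier theorem concerns one parameter, exact critics and constant steps, and it does not cover momentum or sampling noise. Its constants are not explicit and may deteriorate very quickly with $m$, so it makes no quantitative prediction for a particular run. We do not determine the dynamics for $h\asymp\eta^m$ or for exponentially small meshes. In higher dimensions Theorem 3.1 applies, but whether long steps can travel around the obstructions remains open.

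## REFERENCES

R. Abeyaratne, C. Chu, and R. D. James. Kinetics of materials with wiggly energies: theory and application to the evolution of twinning microstructures in a Cu-Al-Ni shape memory alloy. *Philosophical Magazine A*, 73:457–497, 1996.

Anonymous. Robust actor-critic learning under distributional uncertainty. Submitted to ICLR, 2027.

N. Ansini, A. Braides, and J. Zimmer. Minimizing movements for oscillating energies: the critical regime. *Proceedings of the Royal Society of Edinburgh A*, 149:719–737, 2019.

J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44:565–600, 2019.

M. Boshernitzan and I. Kornfeld. Interval translation mappings. *Ergodic Theory and Dynamical Systems*, 15:821–832, 1995.

H. Furstenberg. Strict ergodicity and transformation of the torus. *American Journal of Mathematics*, 83:573–601, 1961.

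G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 6th edition, 2008.

G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30:257–280, 2005.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting subgradient dominance in robust MDPs: counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. In *NeurIPS*, 2020.

G. Menon. Gradient systems with wiggly energies and related averaging problems. *Archive for Rational Mechanics and Analysis*, 162:193–246, 2002.

Q. Wang, C. P. Ho, and M. Petrik. Policy gradient in robust MDPs with global convergence guarantee. In *ICML*, 2023.

K. Wu, A. H. Wang, and Y. Yu. Stronger and faster Wasserstein adversarial attacks. In *ICML*, 2020.

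## A Appendix

### A.1 Background on simultaneous approximation

Tori carry the distance induced by $\|\cdot\|_\infty$. We use two classical results (Hardy and Wright, 2008, Chapters XI and XXIII).

**Dirichlet's theorem.** For $x\in\mathbb R^M$ and an integer $Q\ge1$, there is an integer $1\le k\le Q^M$ with $\operatorname{dist}(kx,\mathbb Z^M)\le1/Q$.

**Kronecker's theorem.** If the coordinates of $v\in\mathbb R^n$ are linearly independent over $\mathbb Q$, then $\{sv:s\ge0\}$ is dense in $\mathbb R^n/\mathbb Z^n$. By compactness, for each open ball there is then an $R$ such that every segment $\chi+[0,R]v$ meets that ball.

### A.2 The Lagrangian representation

For $\lambda\in\mathbb R_+^M$ and a selection $\sigma$, let $L(\theta,\lambda,\sigma)$ be the return under the transitions defined by $\sigma$, with an additional reward $\lambda_ie_i(\sigma_i)$ in row $i$. It is $C^2$ in $\theta$ and affine in $\lambda$, with

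$$\partial_{\lambda_i}L=w_i^\sigma(\theta):=d_t^\sigma(x)\,\pi_t^\theta(x,a)\,e_i(\sigma_i).$$

Let $e_-$ and $e_+$ be the smallest and largest of the numbers $|e_i(s)|$. Then $\sum_i|w_i^\sigma|\le Te_+$.

By ordinary dynamic programming, $L(\theta,\lambda):=\min_\sigma L(\theta,\lambda,\sigma)$ is computed by (2) with each multiplier frozen at $\lambda_i$. Any selection of row-wise minimizers attains it. Together with the classical policy gradient formula, this gives

$$L(\theta,\lambda^\star(\theta),\sigma)=J(\theta),\qquad (\nabla_\theta L)(\theta,\lambda^\star(\theta),\sigma)=\Gamma_\sigma(\theta)\qquad(\sigma\in\Sigma(\theta)).\tag{9}$$

Since the recursion is monotone in $V$, we also have

$$J_h(\theta)=L(\theta,\hat\lambda,\hat\sigma)=L(\theta,\hat\lambda)=\max_{\lambda\in(h\mathbb N_0)^M}L(\theta,\lambda).\tag{10}$$

## B PROOFS OF THE LANDSCAPE RESULTS

### B.1 Proof of Lemma 2.3

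(i) Recursion (4) is the dynamic program that minimizes $\langle\Gamma_\sigma,r\rangle$ over the product set $\Sigma(\theta)$. The slope bounds give

$$e_-|\lambda-\lambda_i^\star|\le G_i-F_i(\lambda;V_{t+1})\le e_+|\lambda-\lambda_i^\star|\qquad(\lambda\ge0).\tag{11}$$

The function $F_i$ is monotone and $1$-Lipschitz in $V$ for the supremum norm. Changing $V_{t+1}$ by $\delta$ therefore changes $\lambda_i^\star$ by at most $2\delta/e_-$. By (2), $V$ is locally Lipschitz in $\theta$, and hence so is $\lambda^\star$.

(ii) Let $\lambda^\circ$ be a grid vector with $\|\lambda^\circ-\lambda^\star\|_\infty\le\kappa h$. Using $\lambda_i^\circ$ as a competitor in each row, backward induction gives $0\le G_i-G_i^h\le Te_+\kappa h$. Since $V^h\le V$,

$$F_i(\hat\lambda_i;V_{t+1})\ge G_i^h\ge G_i-Te_+\kappa h .$$

By (11), $|\hat\lambda_i-\lambda_i^\star|\le(Te_+/e_-)\kappa h$. One can always take $\kappa=1/2$, which gives $C_0$. If $\kappa\le\kappa_0:=1/(2+2Te_+/e_-)$, the grid vectors $\hat\lambda$ and $\lambda^\circ$ are less than $h$ apart and so coincide.

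(iii) By (i) and (ii), the grid values and multipliers converge to the exact ones at $\theta$. Pass to the limit in the inequalities defining the minimizers and in (3). □

### B.2 Proof of Theorem 3.1

(i) By (10), $L(\cdot,\hat\lambda_n)\le J_{h_n}$ with equality at $\theta_n$. Thus $\theta_n$ is a local maximizer of $L(\cdot,\hat\lambda_n)$.

Fix $r$. The right derivative of a finite minimum is the smallest right derivative among its active terms. By backward induction, the right derivative of $L(\cdot,\hat\lambda_n)$ along $r$ satisfies (4) with the grid values and grid minimizers. It therefore equals $\langle\widehat\Gamma_n,r\rangle$ for some admissible selection, and it is nonpositive. Pass to a subsequence on which that selection is constant. Lemma 2.3(i) and (iii) give $\underline D(\bar\theta)[r]\le0$.

(ii) Choose $\alpha>0$ with $\underline D(\bar\theta)[r]\le-\alpha\|r\|$ for all $r$. By (9) and Taylor's formula, near $\bar\theta$,

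$$L(\theta,\lambda^\star(\bar\theta))\le J(\bar\theta)-\alpha\|\theta-\bar\theta\|+C\|\theta-\bar\theta\|^2.\tag{12}$$

Let $C_\lambda>0$ be a local Lipschitz constant of $\lambda^\star$, and put $\rho=\kappa_0/(2C_\lambda)$. Choose an integer $Q$ with

$$1/Q\le\min\{\kappa_0/2,\ \alpha\rho/(8Te_+)\},$$

and set $K=Q^M$. Apply Dirichlet's theorem to $\lambda^\star(\bar\theta)/h$. It gives a mesh $h'=h/k$ with $k\le K$, and a vector $\lambda^\circ\in(h'\mathbb N_0)^M$ within $h'/Q$ of $\lambda^\star(\bar\theta)$.

By Lemma 2.3(ii), $J_{h'}=L(\cdot,\lambda^\circ)$ on the closed ball of radius $\rho h'$ about $\bar\theta$. On that ball, $J_{h'}$ therefore differs from $L(\cdot,\lambda^\star(\bar\theta))$ by at most $Te_+h'/Q\le\alpha\rho h'/8$. By (12), for small $h$ its value at the center exceeds every boundary value by at least $\alpha\rho h'/2$. Its maximum over the ball is attained in the interior.

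(iii) The set $\mathcal S^\circ$ is Borel by Lemma 2.3(i). Choose a compact set $E\subset\mathcal U\cap\mathcal S^\circ$ of positive volume on which one $\alpha>0$ works. The constants in (ii) can be chosen uniformly on $E$. For each small $h$, a single $k\le K$ serves a subset of $E$ of volume at least $\operatorname{vol}(E)/K$. A maximal $3\rho h$-separated family in that subset has at least $c_1h^{-d}$ points. The corresponding balls are disjoint and, for small $h$, contained in $\mathcal U$. □

### B.3 Proof of Proposition 3.2

**Lemma B.1.** *Each of $\lambda_i^\star(\theta)$ and $G_i(\theta)$ is the value at $\pi^\theta$ of a polynomial that depends only on the model and the set $\Sigma(\theta)$. Under Assumption 3.3 its coefficients are rational. Near a regular point, these functions are $C^2$ and*

$$\Gamma_\sigma=\nabla J-\sum_iw_i^\sigma\,\nabla\lambda_i^\star\qquad(\sigma\in\Sigma).\tag{13}$$

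*Proof.* Use backward induction, and put $H=f(i,\cdot)+V_{t+1}$. If some $Y_i(x')$ contains points $y,y'$ with $c(x',y)\ne c(x',y')$, then

$$\lambda_i^\star=\frac{H(y')-H(y)}{c(x',y)-c(x',y')}.$$

Otherwise all active maps in row $i$ have the same slope. That slope is nonzero, so $\lambda_i^\star=0$. In both cases, $G_i=\sum_{x'}\mathbb P_i^0(x')H(s(x'))+\lambda_i^\star e_i(s)$ for any active map $s$. These formulas give the polynomials. Differentiating the first identity in (9) gives (13). □

*Proof of Proposition 3.2.* All quantities are evaluated at $\bar\theta$. If $\lambda_i^\star>0$, row $i$ has active maps with both signs of $e_i$. We can then choose a fully supported law on its active maps under which $e_i$ has mean zero. If $\lambda_i^\star=0$, then $\nabla\lambda_i^\star=0$ because $\lambda_i^\star\ge0$ nearby, and we choose any fully supported law. Draw the rows of $\sigma$ independently. Since $d_t^\sigma$ depends only on earlier stages, (13) gives $\mathbb E\,\Gamma_\sigma=\nabla J=0$.

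Suppose that $\underline D(\bar\theta)[r]\ge0$ for some $r\neq0$. The numbers $\langle\Gamma_\sigma,r\rangle$ are nonnegative with mean zero, so they all vanish. With $b_i=\langle\nabla\lambda_i^\star,r\rangle$, identity (13) gives $\sum_iw_i^\sigma b_i=0$ for every $\sigma\in\Sigma$.

By the spanning condition, some reached row has $b_i\ne0$. Take such a row at the latest possible stage, together with a selection that reaches it. Here $\lambda_i^\star>0$, so we can switch $\sigma_i$ between active maps with opposite signs of $e_i$. This changes $w_i^\sigma b_i$. It leaves the other terms at the same or earlier stages unchanged, and all later terms are zero. This is a contradiction.

Hence $\bar\theta\in\mathcal S^\circ$. The same holds nearby, because $\Sigma$ is locally constant and each $\Gamma_\sigma$ is continuous. □

## C PERMANENT BARRIERS: PROOFS

We encode repeated differences of the phase by unipotent maps of a torus. For a single map, this is the classical device of Furstenberg (1961). At first order, with one phase, the switched system is an interval translation map in the sense of Boshernitzan and Kornfeld (1995). We use no result from either work. The main new step is Lemma C.1, which passes a barrier from one order to the next.

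### C.1 An aliasing lemma

Fix a finite set $\Sigma$ and a subset $\Sigma^-$. Fix tori $\mathbb T_j=\mathbb R^{n_j}/\mathbb Z^{n_j}$ for $0\le j\le m$, a nonempty open set $O_0\subset\mathbb T_0$, and integer $n_j\times n_l$ matrices $Q_{jl}^\sigma$ for $j<l\le m$ and $\sigma\in\Sigma$.

A *$(j,\delta)$-chain* of length $K$ consists of points $\chi^0,\dots,\chi^K\in\mathbb T_0\times\dots\times\mathbb T_j$ and symbols $\sigma_0,\dots,\sigma_{K-1}\in\Sigma$ such that, for all $k<K$ and $l\le j$,

$$\operatorname{dist}\Big(\chi_l^{k+1},\ \chi_l^k+\sum_{l<l'\le j}Q_{ll'}^{\sigma_k}\chi_{l'}^k\Big)\le\delta,\qquad \chi_0^k\in O_0\ \Longrightarrow\ \sigma_k\in\Sigma^- .\tag{14}$$

**Lemma C.1. (Aliasing).** *Let $a_0>a_1>\dots>a_m$ be real functions on $\Sigma$, with $a_0<0$ on $\Sigma^-$. Suppose that for each $j<m$ there are $\zeta_j\in\mathbb R^{n_{j+1}}$ and $v_j\in\mathbb R^{n_j}$, the latter with rationally independent coordinates, such that*

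$$Q_{j,j+1}^\sigma\zeta_j=a_j(\sigma)\,v_j\qquad\text{for all }\sigma\in\Sigma.\tag{15}$$

*Then for each $j\le m$ there are a nonempty open set $O_j\subset\mathbb T_j$, an integer $K_j\ge1$ and $\delta_j>0$ with the following property. Every $(j,\delta_j)$-chain of length $K_j$ with $\chi_j^0\in O_j$ satisfies $\sum_{k<K_j}a_j(\sigma_k)<0$.*

*Proof.* For $j=0$, take $K_0=1$ and $\delta_0=1$. Assume the statement for some $j<m$, and choose constants in the following order.

1. Choose an open ball $\mathbb B(o,3\varrho)\subset O_j$. By Kronecker's theorem, choose $R$ such that every segment $\chi+[0,R]v_j$ meets $\mathbb B(o,\varrho)$.
2. Put $W=K_j\max_\sigma|a_j(\sigma)|$. Choose $\rho>0$ such that $\rho W\|v_j\|_\infty\le\varrho$ and $\rho\|Q_{l,j+1}^\sigma\zeta_j\|_\infty\le\delta_j/2$ for all $l\le j$ and all $\sigma$.
3. Put $\beta=\min_\sigma(a_j(\sigma)-a_{j+1}(\sigma))>0$. Choose a multiple $K$ of $K_j$ with $\beta K>R/\rho+W$.

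Consider a $(j+1,\delta)$-chain of length $K$ whose last component starts within $\delta$ of $\rho\zeta_j$. That component stays within $(K+1)\delta$ of $\rho\zeta_j$. Put $S_k=\sum_{k'<k}a_j(\sigma_{k'})$. If $\delta$ is small enough in terms of the constants already chosen, two facts follow. By item 2, deleting the last component leaves a $(j,\delta_j)$-chain. By (14) and (15),

$$\operatorname{dist}(\chi_j^k,\ \chi_j^0+\rho S_kv_j)\le C K^2\delta\le\varrho\qquad(k\le K).$$

Choose $s\in[0,R]$ with $\chi_j^0+sv_j\in\mathbb B(o,\varrho)$. We claim that $S_k\le s/\rho+W$ at every multiple $k\le K$ of $K_j$. This is true at $k=0$. Suppose that it holds at a multiple $k<K$.

- If $S_k<s/\rho$, the next $K_j$ steps add at most $W$.
- If $s/\rho\le S_k\le s/\rho+W$, then $\chi_j^k\in\mathbb B(o,3\varrho)\subset O_j$. The statement for $j$ gives $S_{k+K_j}<S_k$.

This proves the claim. Consequently,

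$$\sum_{k<K}a_{j+1}(\sigma_k)\le S_K-\beta K\le R/\rho+W-\beta K<0 .$$

Take $K_{j+1}=K$, $\delta_{j+1}=\delta$ and $O_{j+1}=\mathbb B(\rho\zeta_j,\delta)$. □

### C.2 Differences of the phase

Let $\bar z=\xi+\bar\theta\phi$ and $\omega=(\bar z,\phi)$. By Lemma B.1, each continuous function $z\mapsto\lambda_i^\star$ or $z\mapsto G_i$ is selected pointwise from a finite list of elements of $\mathcal R$. This list depends only on the model. Distinct elements have distinct values at the generic point $\omega$, so each function agrees with a single element near $\bar z$.

The difference of two terms inside a minimum in (1), evaluated at $\lambda_i^\star$, is then also in $\mathcal R$. It is either identically zero or nonzero near $\bar z$. Hence $\bar\theta$ is regular.

Put $\Sigma=\Sigma(\bar\theta)$, and extend $\lambda^\star$, $G$ and $\Gamma_\sigma$ to all $(z,\phi)$ by their local polynomial formulas. Each $\Gamma_\sigma$ belongs to $\mathcal R$ and is linear in $\phi$. Write $\partial=\phi\cdot\nabla_z$ for differentiation in $\theta$. It preserves $\mathcal R$, since

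$$\partial\pi_t(x,a)=\pi_t(x,a)\Big(\phi_{t,x,a}-\sum_{a'}\pi_t(x,a')\phi_{t,x,a'}\Big).\tag{16}$$

Fix a deterministic policy $\pi^\circ$. Let $n_\star$ be a common denominator of the values at $\pi^\circ$ of all the multiplier polynomials on the finite list. Put $\ell=\lambda^\star-\lambda^\star(\pi^\circ)$, where the second term evaluates the polynomial formula. If $1/h\in n_\star\mathbb N$, then $\lambda^\star/h\equiv\ell/h$ modulo $\mathbb Z^M$.

For a function $\Phi(z,\phi,\eta)$, define

$$\Delta_\sigma\Phi(z,\phi,\eta)=\Phi\big(z+\eta\Gamma_\sigma(z,\phi)\phi,\ \phi,\ \eta\big)-\Phi(z,\phi,\eta).$$

Let $\mathcal M$ be the additive group generated by all $\Delta_{\sigma_1}\cdots\Delta_{\sigma_k}\ell_i$ with $k\ge0$. Its elements are analytic. As formal series in $\eta$,

$$\Delta_\sigma\Phi=\sum_{n\ge1}\frac{(\eta\Gamma_\sigma)^n}{n!}\,\partial^n\Phi,\tag{17}$$

so their Taylor coefficients belong to $\mathcal R$.

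Let $\mathcal M_j$ consist of the elements whose coefficients of order less than $j$ vanish identically. By (17), $\Delta_\sigma\mathcal M_j\subset\mathcal M_{j+1}$. Thus $\mathcal M/\mathcal M_{j+1}$ is generated by the finitely many differences of length at most $j$. Its subgroup $\mathcal M_j/\mathcal M_{j+1}$ is therefore finitely generated. Taking the coefficient of $\eta^j$ embeds this subgroup in $\mathcal R$, so it is torsion-free and hence free. Let $n_j$ be its rank.

Choose a vector $\Phi_j\in\mathcal M_j^{n_j}$ representing a basis, and write

$$\Phi_j=\eta^ju_j+O(\eta^{j+1}),\qquad u_j\in\mathcal R^{n_j}.$$

The components of $u_j$ are linearly independent over $\mathbb Z$. For $j=0$, take $\Phi_0=u_0$ to be a basis of the integer span of the $\ell_i$. Then $\ell=Pu_0$ for an integer matrix $P$.

**Lemma C.2.** *(i) There are integer matrices $Q_{jl}^\sigma$ such that, locally uniformly in $(z,\phi)$,*

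$$\Delta_\sigma\Phi_j=\sum_{j<l\le m}Q_{jl}^\sigma\Phi_l+O(\eta^{m+1})\quad(j\le m),\qquad Q_{j,j+1}^\sigma u_{j+1}=\Gamma_\sigma\,\partial u_j\quad(j<m).\tag{18}$$

*(ii) At every generic point, the coordinates of $\partial u_j$ are rationally independent.*

*Proof.* (i) Expand the components of $\Delta_\sigma\Phi_j$ successively in the chosen bases of levels $j+1,\dots,m$. The remainder lies in $\mathcal M_{m+1}$, which gives the first identity. Comparing coefficients of $\eta^{j+1}$ using (17) gives the second.

(ii) Let $u$ be an integer combination of the components of $u_j$, and suppose that $\partial u$ vanishes at a generic point. Then $\partial u\equiv0$, so $u(z+\theta\phi,\phi)$ is constant in $\theta$.

Take $\phi$ in the open set where, for each $(t,x)$, the unique largest feature belongs to the action of $\pi^\circ$. Then $\pi(z+\theta\phi)\to\pi^\circ$ as $\theta\to\infty$. Along this ray $\ell\to0$, and every element of $\mathcal R$ is bounded. By (16), $\partial v\to0$ for every $v\in\mathcal R$. By (17), every Taylor coefficient of every element of $\mathcal M$ therefore tends to zero.

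Thus $u$ vanishes on an open set, and $u\equiv0$ by analyticity. The integer combination is trivial. □

### C.3 Proof of Theorem 3.5

Constants may depend on the model, $\omega$ and $m$. Put $N=\eta^m/h$. For $c_m<1$, condition (8) implies that $1/N$, $N\eta$, $\eta$ and $h$ are all at most $c_m$. We write $o(1)$ for quantities that tend to zero uniformly as $c_m\to0$.

By Lemma 2.3, for $\theta$ near $\bar\theta$ and small $h$,

$$\hat\sigma\in\Sigma,\qquad\widehat\Gamma(\theta)=\Gamma_{\hat\sigma}(\theta)+O(h).\tag{19}$$

Define the phases $\chi_j(\theta)=\Phi_j(\xi+\theta\phi,\phi,\eta)/h\in\mathbb T_j$, and put $\Sigma^-=\{\sigma\in\Sigma:\Gamma_\sigma(\bar\theta)<0\}$.

**Step 1: an open set of phases forces a backward selection.** Let $b=\partial\lambda^\star(\omega)=P\,\partial u_0(\omega)$. Fix $\kappa>0$ with $\kappa(\|b\|_\infty+1)\le\kappa_0$. For $\tau\in(0,1)$, put

$$O_0=\{\chi\in\mathbb T_0:\operatorname{dist}(P\chi,\kappa b)<\kappa\tau\}.$$

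This open set contains $\kappa\,\partial u_0(\omega)$.

If $\chi_0(\theta)\in O_0$, then $\lambda^\star(\theta)=\lambda^\circ+h\kappa b'$ for a grid vector $\lambda^\circ$ and some $b'$ with $\|b'-b\|_\infty<\tau$. Lemma 2.3(ii) gives $\hat\lambda=\lambda^\circ$. By (9), for $\sigma\in\Sigma$,

$$L(\theta,\hat\lambda,\sigma)=J(\theta)-h\kappa\,\langle w^\sigma(\theta),b'\rangle .$$

By (10), $\hat\sigma$ minimizes this expression over $\Sigma$. Using (13) and Lemma 2.3(i),

$$\Gamma_{\hat\sigma}(\bar\theta)\le\underline D(\bar\theta)[1]+O(\tau+|\theta-\bar\theta|).$$

Fix $\tau$ and a neighborhood $I\subset(-B,B)$ of $\bar\theta$ small enough that (19) holds on $I$ and the right side is negative. Then, for $\theta\in I$, the condition $\chi_0(\theta)\in O_0$ implies $\hat\sigma\in\Sigma^-$.

**Step 2: runs are chains.** Consider consecutive iterates in $I$, and let $\sigma_k$ be the selection returned at $\theta_k$. By (19),

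$$\theta_{k+1}=\theta_k+\eta\Gamma_{\sigma_k}(\theta_k)+O(\eta h).$$

Dividing the first identity in (18) by $h$ gives

$$\chi_j(\theta_{k+1})=\chi_j(\theta_k)+\sum_{j<l\le m}Q_{jl}^{\sigma_k}\chi_l(\theta_k)+O(\eta+N\eta).$$

Together with Step 1, this shows that every part of a run contained in $I$ is an $(m,o(1))$-chain.

**Step 3: the hypotheses of Lemma C.1.** Let $\psi=(G_i(\bar z))_i$. Since $\Gamma_\sigma(\bar z,\phi)\ne0$, some state reached under $\sigma$ has nonconstant action values. By (5), $\Gamma_\sigma(\bar z,\psi)>0$ for every $\sigma\in\Sigma$.

For small $\nu>0$, the numbers $\Gamma_\sigma(\bar z,\phi+(m-j)\nu\psi)$ are therefore strictly decreasing in $j$, and they are negative when $\sigma\in\Sigma^-$. Generic points are dense. We can thus choose generic $\omega_0,\dots,\omega_{m-1}$ near these points, and set $\omega_m=\omega$, so that $a_j(\sigma):=\Gamma_\sigma(\omega_j)$ retains both properties.

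Put $v_j=\partial u_j(\omega_j)$ for $j\le m$ and $\zeta_j=u_{j+1}(\omega_j)$ for $j<m$. The matrices $Q_{jl}^\sigma$ do not depend on the point, so the second identity in (18), evaluated at $\omega_j$, is (15). Lemma C.2(ii) gives rational independence.

Lemma C.1 now supplies $O_m$, $K:=K_m$ and $\delta_m$. A sum of $K$ values of $a_m$ has finitely many possible values. Hence there is $\beta'>0$ such that every negative such sum is at most $-\beta'$.

**Step 4: the barrier.** Choose $\mathbb B(o,2\varrho)\subset O_m$. By Kronecker's theorem, choose $R$ such that every segment $\chi+[0,R]v_m$ meets $\mathbb B(o,\varrho)$. For $s\in[0,R+1]$, Taylor's formula gives

$$\chi_m(\bar\theta+s/N)=Nu_m(\omega)+sv_m+O(1/N+N\eta).\tag{20}$$

Choose $s^*\in[0,R]$ with $Nu_m(\omega)+s^*v_m\in\mathbb B(o,\varrho)$, and put $\theta^*=\bar\theta+s^*/N$.

Let $C_\Gamma$ bound $|\widehat\Gamma|$ on $[-B,B]$ for $h\le1$, and put $W=\eta KC_\Gamma$. Since $NW=o(1)$, (20) shows that $\chi_m(\theta)\in O_m$ for all $\theta\in[\theta^*,\theta^*+W]$ once $c_m$ is small.

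If $\theta_k$ lies in this interval, the next $K$ iterates are within $o(1)$ of $\bar\theta$ and form an $(m,\delta_m)$-chain. Hence

$$\theta_{k+K}-\theta_k=\eta\Big(\sum_{k\le k'<k+K}a_m(\sigma_{k'})+o(1)\Big)\le\eta(-\beta'+o(1))<0 .$$

If instead $\theta_k<\theta^*$, then $\theta_{k+K}\le\theta^*+W$. By induction, $\theta_k\le\theta^*+W$ at every multiple of $K$. Therefore, for all $k$,

$$\theta_k\le\theta^*+2W\le\bar\theta+(R+2KC_\Gamma)/N .$$

This is the stated bound. Replacing $(\theta,\phi)$ by $(-\theta,-\phi)$ gives the mirror statement.

**Step 5: the sign update.** Repeat the construction of Appendix C.2 with a single symbol, with the constant $1$ in place of $\Gamma_\sigma$, and with the same $u_0$ and $O_0$. Apply Lemma C.1 with

$$\Sigma^-=\emptyset,\qquad a_j=m+1-j,\qquad v_j=\partial u_j(\omega),\qquad\zeta_j=a_ju_{j+1}(\omega).$$

Since $a_m>0$, its conclusion means that no $(m,\delta_m)$-chain of length $K=K_m$ starts in $O_m$.

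Choose $\theta^*$ as in Step 4. For any $\theta\in[\theta^*,\theta^*+\eta]$, the phases of $\theta,\theta+\eta,\dots,\theta+K\eta$ start in $O_m$ and satisfy the distance condition in (14). They must therefore violate its implication, so one of the first $K$ points has $\chi_0\in O_0$. By Step 1 and (19), every admissible grid gradient at that point is negative.

A run from $\theta_0\le\bar\theta$ that exceeded $\theta^*+(K+1)\eta$ would have to step to the right from each of the first $K$ points of such a progression. This is impossible. Since $\eta\le1/N$, the bound follows. □

### C.4 Proof of Corollary 3.6

For $m=\lfloor\gamma\rfloor$, condition (8) holds for all small $\eta$. Part (i) follows from Theorem 3.5 and its mirror statement, both applied at $\theta_0$.

For (ii), fix a small $\delta'>0$. Apply Theorem 3.5 at a generic point of $(\bar\theta,\bar\theta+\delta')$. For small $\eta$, it gives $\sup_k\theta_k\le\bar\theta+\delta'$.

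By Lemma 2.3(iii) and compactness, all grid gradients on $[\theta_0,\bar\theta-\delta']$ are bounded below by a positive constant when $h$ is small. The iterates therefore pass $\bar\theta-\delta'$ and never again fall below $\bar\theta-\delta'-\eta C_\Gamma$. Let $\eta\to0$ and then $\delta'\to0$. □
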